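# The Primal-Dual Active Set Method Is Polynomial Exactly up to Condition Number $(4+\pi)/(4-\pi)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the condition numbers for which the primal-dual active set method solves every strictly convex quadratic program with one-sided bounds. The threshold is $\kappa_*=(4+\pi)/(4-\pi)\approx 8.32$. Below $\kappa_*$, the worst-case number of steps in dimension $d$ is $\Theta(d)$, and we find the exact dimension-free rate of convergence. At $\kappa_*$, the method stops within $O(d^3)$ steps. Under any larger bound on the condition number, it can cycle, it can take $2^{\Omega(d)}$ steps before stopping, and deciding whether it stops is PSPACE-complete. The corresponding sharp norm bound for the generalized Newton method for absolute value equations is $(4-\sqrt{16-\pi^2})/\pi$. As an application, the method finds the nearest undirected graph Laplacian in linearly many steps when the maximum degree is at most seven, whereas it can cycle for large degrees.

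**Key words.** Active Set Method, Convex Quadratic Optimization, Graph Laplacian, Semismooth Newton Method

**AMS subject classifications.** 90C20, 90C33, 90C60, 05C50

## 1. Introduction

### 1.1. Background

Many problems in data fitting and control take the form

$$\min_{x\in\mathbb R^d}\ \tfrac12x^\top Qx+b^\top x\quad\text{subject to}\quad x\ge 0,\tag{1.1}$$

where $Q$ is symmetric positive definite. The primal-dual active set method [4, 13] guesses which variables vanish, solves a linear system for the others, and reverses all violated guesses at once. It is also known as block principal pivoting [12] and as the Newton-min algorithm [3], and it is a semismooth Newton method [11]. It needs no step size, and its output is exact. It usually stops after a few steps, but it can cycle [3, 6].

#### 1.1.1. Nearest graph Laplacian problem

Sato and Suzuki [18] reduced the computation of the nearest directed graph Laplacian to instances of (1.1) with $Q=2\mathrm I+2\mathbf 1\mathbf 1^\top$. They showed that, for this matrix, the method needs at most $d$ updates from the empty active set. They contrasted this with the bound $2^d$ of Kunisch and Rendl [13], and they left undirected graphs open. Their comparison raises a general question: when is the true number of updates linear, and when is it exponential?

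#### 1.1.2. Absolute value equations

The generalized Newton method of Mangasarian [15] solves

$$z=T|z|+c\tag{1.2}$$

by replacing $|z|$ with $Sz$, where the diagonal matrix $S$ holds the signs of the previous iterate. The usual form $Az-|z|=a$ corresponds to $T=A^{-1}$. After a change of variables, this is the same algorithm, with the spectral norm $\|T\|$ in the role of the condition number.

### 1.2. Objective and Related works

Our objective is to determine the worst-case behavior of the method as a function of the condition number $\operatorname{cond}(Q)$.

Global convergence is known for M-matrices and their small perturbations [11], under restrictions on the off-diagonal part of $Q$ [13], and for $\operatorname{cond}(Q)<3$ [1]. For (1.2), it was proved for $\|T\|<1/4$ in [15] and for $\|T\|<1/3$ in [2, 10]. The last condition corresponds to $\operatorname{cond}(Q)<4$ and is the best spectral-norm condition known to us. Griewank et al. [10] also proved termination in $d$ steps when the entrywise absolute value of $T$ has spectral radius below $1/2$, and they gave nonsymmetric cycling examples with $\|T\|$ slightly above $1/2$. The growth of iteration counts under mesh refinement is studied in [16]. Exponential lower bounds [7, 9] and PSPACE-completeness [8] are known for the related policy and strategy iteration algorithms, but those results do not concern well-conditioned symmetric matrices.

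Our proofs use three earlier ideas.

- Combining inequalities between iterates by means of a diagonally dominant matrix is the multiplier technique of [21, 23], brought to optimization in [14].
- Deriving a data-independent iteration bound from geometric convergence follows [17, 19, 22].
- Examples in which one wrong index moves along a Toeplitz matrix appear in [3, 10].

The main new ingredient is a multiplier for which the upper bound and the examples match exactly. At the threshold, it is the square root of the Laplacian of the infinite path, whose diagonal entry is $4/\pi$.

### 1.3. Contribution

Let $\kappa_*:=(4+\pi)/(4-\pi)$. Fix $\kappa>1$, and consider all instances of (1.1) with $\operatorname{cond}(Q)\le\kappa$.

- If $\kappa<\kappa_*$, the method stops after $O(d)$ updates for every $b$ and every initial set, and this order is optimal. If $\kappa=\kappa_*$, it stops after $O(d^3)$ updates (Theorem 3.5). Below $\kappa_*$, we also determine the exact worst-case rate (Theorem 3.6).

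- If $\kappa>\kappa_*$, the method can cycle or take $2^{\Omega(d)}$ updates, even from the empty active set. Deciding whether it stops is PSPACE-complete (Theorem 4.4). For (1.2), the same transition occurs at $\|T\|=0.4851\ldots$ (Corollary 4.5).

- The method solves the nearest undirected graph Laplacian problem in linearly many updates on graphs of maximum degree at most seven. It can cycle on general graphs (Section 5).

### 1.4. Outline

Section 2 collects notation and two tools. Section 3 proves the upper bounds, and Section 4 treats condition numbers above the threshold. Section 5 concerns undirected graph Laplacians, and Section 6 lists the remaining questions. Appendix A gives the worst-case instances below the threshold.

## 2. Preliminaries

### 2.1. Matrices and Vectors

We write $[d]:=\{1,\dots,d\}$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the spectral norm of a matrix. Vector inequalities are entrywise, as are $x_+:=\max(x,0)$ and $x_-:=\max(-x,0)$.

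For $\theta\ge1$ and $l\in\mathbb Z$, let $K_l$ and $H_l$ be the coefficients of $e^{\mathrm il\omega}$ in the Fourier series of

$$|\theta e^{\mathrm i\omega}-1|\qquad\text{and}\qquad\frac{\theta e^{\mathrm i\omega}-1}{|\theta e^{\mathrm i\omega}-1|},$$

respectively. These coefficients are real, and $K_{-l}=K_l$. We put

$$\ell(\theta):=K_0=\frac1{2\pi}\int_0^{2\pi}\sqrt{1-2\theta\cos\omega+\theta^2}\,d\omega .$$

On $[1,\infty)$, the function $\ell$ increases continuously and strictly from $4/\pi$ to infinity.

**Lemma 2.1.** *Let $\theta\ge1$.*

1. *$K_l<0$ for $l\ne0$, and $\sum_{l\in\mathbb Z}\theta^lK_l=0$.*
2. *$\theta^lH_l=\sum_{j<l}\theta^jK_j$, and every matrix $[H_{j-k}]_{j,k=1}^n$ has norm at most $1$.*
3. *If $\theta=1$, then $K_l=\dfrac4{\pi(1-4l^2)}$ and $H_l=\dfrac2{\pi(2l-1)}$.*

*Proof.* The series $p(\zeta):=\sqrt{1-\zeta}=\sum_{n\ge0}p_n\zeta^n$ converges absolutely for $|\zeta|\le1$, and $p_n<0$ for $n\ge1$. We have

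$$|\theta e^{\mathrm i\omega}-1|=\sqrt{1+\theta^2}\;p\Big(\frac{2\theta\cos\omega}{1+\theta^2}\Big)=\theta\,p(\theta^{-1}e^{\mathrm i\omega})\,p(\theta^{-1}e^{-\mathrm i\omega}).$$

The Fourier coefficients of $\cos^n\omega$ are nonnegative, and those of index $\pm n$ are positive. Hence the middle expression gives $K_l<0$ for $l\ne0$. The last expression gives the absolutely convergent sum

$$\sum_l\theta^lK_l=\theta\sum_{n,m\ge0}p_np_m\theta^{-2m}=\theta\,p(1)\,p(\theta^{-2})=0 .$$

Multiplying the function that defines $H_l$ by $\theta e^{-\mathrm i\omega}-1$ yields $\theta H_{l+1}-H_l=K_l$. Since $\theta^lH_l\to0$ as $l\to-\infty$, summation proves the formula in part 2. The norm bound follows from Parseval's identity, because that function has modulus one almost everywhere.

For $\theta=1$, integrating $2\sin(\omega/2)\cos l\omega$ gives $K_l=\frac2\pi\big(\frac1{2l+1}-\frac1{2l-1}\big)$, and the sum in part 2 telescopes. ∎

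For $\theta=1$, the norm bound is a classical form of Hilbert's inequality.

### 2.2. Graphs

Consider a finite undirected graph with edge weights $w_{jk}\ge0$. For families of vectors $f=(f^j)$ and $h=(h^j)$ indexed by its nodes, define

$$\mathcal E(f,h):=\sum_{\{j,k\}}w_{jk}\langle f^j-f^k,h^j-h^k\rangle,\qquad\mathcal E(f):=\mathcal E(f,f).$$

**Lemma 2.2.** *If $f^j\ge0$, $h^j\ge0$, and $\langle f^j,h^j\rangle=0$ at every node $j$, then $\mathcal E(f,h)\le0$.*

*Proof.* The term of $\{j,k\}$ equals $-w_{jk}(\langle f^j,h^k\rangle+\langle f^k,h^j\rangle)$. ∎

A symmetric matrix $L$ is a *loopy graph Laplacian* if its off-diagonal entries are nonpositive and its row sums are nonnegative. It defines a graph on its index set and one extra node $*$, with weights $w_{jk}:=-L_{jk}$ and $w_{j*}:=\sum_kL_{jk}$. For this graph,

$$\mathcal E(f,h)=\sum_{j,k}L_{jk}\langle f^j-f^*,h^k-h^*\rangle.\tag{2.1}$$

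## 3. Condition Numbers up to the Threshold

In this section, we regard the iterates of the method as the nodes of a weighted graph. One inequality on this graph gives both the iteration bound and the rate of convergence.

### 3.1. Problem Formulation

We work with the Karush-Kuhn-Tucker conditions of (1.1), and we do not require $Q$ to be symmetric.

> **Problem 1.** Given $\sigma\in(0,1)$, a matrix $Q\in\mathbb R^{d\times d}$ with $\|Q-\mathrm I\|\le\sigma$, and $b\in\mathbb R^d$, find $(x,\lambda)$ such that
> $$\lambda=Qx+b,\qquad x\ge0,\qquad\lambda\ge0,\qquad x^\top\lambda=0 .$$

Since $\xi^\top Q\xi>0$ for $\xi\ne0$, all principal submatrices of $Q$ are nonsingular, and Problem 1 has a unique solution $(x^*,\lambda^*)$ [5].

> **Algorithm 1** (primal-dual active set method). Given $B_0\subseteq[d]$, repeat the following for $k=0,1,\dots$.
>
> **Step 1.** Let $F_k:=[d]\setminus B_k$. Solve $\lambda^k=Qx^k+b$ with $x^k_{B_k}=0$ and $\lambda^k_{F_k}=0$.
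>
> **Step 2.** If $x^k\ge0$ and $\lambda^k\ge0$, stop.
>
> **Step 3.** Choose $B_{k+1}$ with $\{i\mid x_i^k<\lambda_i^k\}\subseteq B_{k+1}\subseteq\{i\mid x^k_i\le\lambda^k_i\}$.

We call $B_k$ the *active set*, $F_k$ the *free set*, and an execution of Step 3 an *update*. A run is *tie-free* if $x_i^k\ne\lambda_i^k$ for all $i$ and $k$. Our upper bounds allow arbitrary choices in Step 3, and all our examples are tie-free.

Because $x_i^k\lambda_i^k=0$, Step 3 depends only on signs. Thus the active sets are unchanged when $(Q,b)$ is replaced by $(D_1QD_2,D_1b)$ for positive diagonal matrices $D_1,D_2$. In particular, dividing the objective by the average of the extreme eigenvalues of $Q$ turns (1.1) with $\operatorname{cond}(Q)\le\kappa$ into Problem 1 with

$$\sigma=\frac{\kappa-1}{\kappa+1}.\tag{3.1}$$

Under (3.1), $\kappa=\kappa_*$ corresponds to $\sigma=\pi/4$.

Let

$$\tau:=\sqrt{1-\sigma^2},\qquad u:=\tau x,\qquad v:=\lambda .$$

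Expanding $\|Q\xi-\xi\|^2\le\sigma^2\|\xi\|^2$ shows that $\|Q-\mathrm I\|\le\sigma$ holds if and only if

$$\tau\big(\|\Delta u\|^2+\|\Delta v\|^2\big)\le2\langle\Delta u,\Delta v\rangle\tag{3.2}$$

for the difference $(\Delta u,\Delta v)$ of any two solutions of $\lambda=Qx+b$.

For each iterate, and also for $k=*$, define the nonnegative vectors

$$f^k:=(u^k_+,v^k_+),\qquad g^k:=(v^k_-,u^k_-)$$

in $\mathbb R^{2d}$. Note the order of the blocks in $g^k$, and that $g^*=0$. We measure the error of an iterate in three ways:

$$r_k:=\|g^k\|,\qquad\mu_k:=\big\|(u^*_{B_k},v^*_{F_k})\big\|,\qquad e_k:=\big\|(u^k-u^*,v^k-v^*)\big\| .$$

Here $r_k$ is the infeasibility, and $\mu_k$ is the size of the part of the solution that has wrongly been set to zero.

**Lemma 3.1.** *Every iterate satisfies*

$$\tau(r_k^2+\mu_k^2)\le\tau e_k^2\le2\langle g^k,f^*\rangle\le2r_k\mu_k.\tag{3.3}$$

*Consequently,*

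$$\tau\mu_k\le(1+\sigma)r_k,\qquad\tau r_k\le(1+\sigma)\mu_k,\qquad\max\{r_k,\mu_k\}\le e_k\le\frac2\tau\min\{r_k,\mu_k\}.\tag{3.4}$$

*Proof.* For $i\in B_k$, we have $|u_i^k-u_i^*|=u_i^*$ and $|v_i^k-v_i^*|\ge(v^k_i)_-$. For $i\in F_k$, the same holds with $u$ and $v$ exchanged. This proves the first inequality. By complementarity,

$$\langle u^k-u^*,v^k-v^*\rangle=-\langle v^k,u^*\rangle-\langle u^k,v^*\rangle\le\langle g^k,f^*\rangle,$$

so (3.2) gives the second. The third is the Cauchy-Schwarz inequality, since $v^k_-$ is supported in $B_k$ and $u^k_-$ in $F_k$.

The roots of $\tau t^2-2t+\tau$ are $(1\pm\sigma)/\tau$, which yields the first two bounds in (3.4). Substituting them into $\tau e_k^2\le2r_k\mu_k$ yields the upper bound on $e_k$. ∎

In particular, the algorithm stops at iterate $k$ if and only if $\mu_k=0$.

### 3.2. A Graph Laplacian on the Iterates

Fix $\theta\ge1$, and suppose that the iterates $0,\dots,N$ exist. Define

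$$L_{jk}:=\theta^{j+k}K_{j-k}\qquad(0\le j,k\le N).$$

By Lemma 2.1, the off-diagonal entries are negative, and each row would sum to zero if $k$ ranged over $\mathbb Z$. Hence $L$ is a loopy graph Laplacian. Let $\mathcal E$ be the form of its graph on $\{0,\dots,N,*\}$.

**Lemma 3.2.** *For any families $g$ and $h$ with $g^*=0$, and with the convention $h^{-1}:=h^*$,*

$$\sum_{k=0}^N\theta^{2k}\langle g^k,h^k-h^{k-1}\rangle\le\sqrt{\mathcal E(g)\,\mathcal E(h)} .$$

*Proof.* Put $\hat h(\omega):=\sum_{k=0}^N\theta^k(h^k-h^*)e^{\mathrm ik\omega}$, and define $\hat g$ likewise. By (2.1),

$$\mathcal E(h)=\frac1{2\pi}\int_0^{2\pi}|1-\theta e^{\mathrm i\omega}|\,\|\hat h(\omega)\|^2\,d\omega,$$

and similarly for $g$. For $0\le k\le N$, the coefficient of $e^{\mathrm ik\omega}$ in $(1-\theta e^{\mathrm i\omega})\hat h(\omega)$ is $\theta^k(h^k-h^{k-1})$. The sum in the lemma therefore equals

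$$\frac1{2\pi}\int_0^{2\pi}(1-\theta e^{\mathrm i\omega})\,\overline{\hat g(\omega)}^{\top}\hat h(\omega)\,d\omega .$$

Apply the Cauchy-Schwarz inequality with the weight $|1-\theta e^{\mathrm i\omega}|$. ∎

**Theorem 3.3.** *For every $\theta\ge1$, the iterates $0,\dots,N$ of Algorithm 1 satisfy*

$$\big(1-\sigma\ell(\theta)\big)\sum_{k=0}^N\theta^{2k}r_k^2+\sigma\sum_{\substack{0\le j,k\le N\\ j\ne k}}\theta^{j+k}|K_{j-k}|\,\langle g^j,g^k\rangle\le2r_0^2.\tag{3.5}$$

*Proof.* Summing (3.2) over the edges of the graph, with their weights, gives

$$\tau\big(\mathcal E(u)+\mathcal E(v)\big)\le2\mathcal E(u,v).$$

At every node, the vectors $u_+,u_-,v_+,v_-$ have pairwise disjoint supports. Lemma 2.2 therefore gives

$$\begin{aligned}\mathcal E(u)+\mathcal E(v)&=\mathcal E(f)+\mathcal E(g)-2\mathcal E(u_+,u_-)-2\mathcal E(v_+,v_-)\ge\mathcal E(f)+\mathcal E(g),\\ \mathcal E(u,v)&=\mathcal E(u_+,v_+)+\mathcal E(u_-,v_-)-\mathcal E(f,g)\le-\mathcal E(f,g).\end{aligned}$$

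Hence $2\mathcal E(f,g)\le-\tau(\mathcal E(f)+\mathcal E(g))$. For $h:=g+\tau f$, it follows that

$$\mathcal E(h)=\mathcal E(g)+2\tau\mathcal E(f,g)+\tau^2\mathcal E(f)\le(1-\tau^2)\mathcal E(g)=\sigma^2\mathcal E(g).\tag{3.6}$$

We now use the update rule. Let $k\ge1$. The first block of $h^{k-1}$ is $v^{k-1}_-+\tau u^{k-1}_+$. It is supported on indices with $x^{k-1}_i>\lambda^{k-1}_i$, and these belong to $F_k$. Likewise, the second block is supported in $B_k$. The first and second blocks of $g^k$ are supported in $B_k$ and $F_k$, respectively. Thus

$$\langle g^k,h^{k-1}\rangle=0\qquad(k\ge1).$$

Moreover, $\langle g^k,h^k\rangle=r_k^2$ for all $k$. Lemma 3.1 gives $\langle g^0,h^*\rangle=\tau\langle g^0,f^*\rangle\le\tau r_0\mu_0\le2r_0^2$. By Lemma 3.2 and (3.6),

$$\sum_{k=0}^N\theta^{2k}r_k^2-2r_0^2\le\sigma\,\mathcal E(g).$$

Finally, (2.1) gives

$$\mathcal E(g)=\ell(\theta)\sum_k\theta^{2k}r_k^2-\sum_{j\ne k}\theta^{j+k}|K_{j-k}|\langle g^j,g^k\rangle,$$

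and (3.5) follows. ∎

Every term of the second sum in (3.5) is nonnegative, because $g^k\ge0$.

### 3.3. Number of Updates

Since $u_i^*v_i^*=0$, each $\mu_k^2$ is a subset sum of the $d$ fixed numbers $(u_i^*+v_i^*)^2$. Such sums cannot be halved many times.

**Lemma 3.4.** *Let $a_1,\dots,a_d\ge0$ and $I_1,\dots,I_n\subseteq[d]$. Suppose that the sums $s_l:=\sum_{i\in I_l}a_i$ are positive and satisfy $s_{l+1}\le s_l/2$. Then $n\le2d$.*

*Proof.* We have $n=\sum_{i=1}^d\sum_{l:\,i\in I_l}a_i/s_l$. In each inner sum, every term is at most $1$ and at most half of the next term. Each inner sum is therefore at most $2$. ∎

**Theorem 3.5.** *If $\sigma\le\pi/4$, Algorithm 1 solves Problem 1 from every initial set within $O(d^3)$ updates, where the implied constant is absolute. If $\sigma<\pi/4$, the number of updates is also at most*

$$\frac{648\,d}{1-4\sigma/\pi}.$$

*With $\sigma$ as in (3.1), these bounds apply to (1.1) whenever $\operatorname{cond}(Q)\le\kappa\le\kappa_*$. For every $\kappa>1$ and every $d$, some instance of (1.1) with $\operatorname{cond}(Q)\le\kappa$ has a run with $\lfloor d/2\rfloor$ updates.*

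*Proof.* Since $(1+\sigma)/\tau\le\sqrt{\kappa_*}<3$, (3.4) gives $\mu_k/3\le r_k\le3\mu_k$. Suppose that $\mu_0>0$ and that $\mu_k^2>\mu_0^2/2$ for $k=0,\dots,n-1$. Then

$$r_k^2\ge r_0^2/162>0\qquad(0\le k<n).\tag{3.7}$$

We bound $n$ using (3.5) with $\theta=1$ and $N=n-1$. If $\sigma<\pi/4$, the first sum gives

$$n\le\frac{324}{1-4\sigma/\pi}.\tag{3.8}$$

For the uniform bound, we may take $\sigma=\pi/4$ from the outset. Then $\sigma|K_l|\ge1/(4l^2)$ for $l\ne0$. Consider a block of $4d$ consecutive indices below $n$. The unit vectors $g^k/r_k\in\mathbb R^{2d}$ are nonnegative, so each has coordinate sum at least $1$. Their sum over the block therefore has squared norm at least $(4d)^2/(2d)=8d$. Subtracting the diagonal terms gives

$$\sum_{j\ne k\ \text{in the block}}\frac{\langle g^j,g^k\rangle}{r_jr_k}\ge4d .$$

By (3.7), the block contributes at least

$$\frac1{4(4d)^2}\cdot4d\cdot\frac{r_0^2}{162}=\frac{r_0^2}{2592\,d}$$

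to the left-hand side of (3.5). There are thus at most $5184\,d$ disjoint blocks, and

$$n\le4d\,(5184\,d+1).\tag{3.9}$$

Any iterate can serve as iterate $0$. Hence, from any nonterminal iterate, $\mu_k^2$ falls to at most half its value within the number of updates in (3.8) or (3.9). By Lemma 3.4, it reaches zero after at most $2d$ such phases. This proves the upper bounds. The last assertion is proved in Appendix A. ∎

### 3.4. Rate of Convergence

For $0<\sigma\le\pi/4$, define $\gamma=\gamma(\sigma)\in(0,1]$ by

$$\sigma\,\ell(1/\gamma)=1.\tag{3.10}$$

Then $\gamma<1$ exactly when $\sigma<\pi/4$. For $k\ge1$, let $R_k(\kappa)$ be the supremum of $\|x^k-x^*\|/\|x^0-x^*\|$. The supremum is over all dimensions, all instances of (1.1) with $\operatorname{cond}(Q)\le\kappa$, and all runs with at least $k$ updates.

**Theorem 3.6.** *Let $1<\kappa<\kappa_*$, and let $\sigma$ be given by (3.1). For every $\theta\in[1,1/\gamma)$,*

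$$\frac\tau2\,\gamma^k\le R_k(\kappa)\le\frac4{\tau^2}\sqrt{\frac2{1-\sigma\ell(\theta)}}\;\theta^{-k}.$$

*In particular, $\lim_{k\to\infty}R_k(\kappa)^{1/k}=\gamma$.*

*Proof.* By (3.4), $\|x^k-x^*\|\le e_k/\tau\le2r_k/\tau^2$. Since $\tau^2+\|Q\|^2\le2+2\sigma\le4$, we also have $r_0\le e_0\le2\|x^0-x^*\|$. The upper bound now follows from (3.5). The lower bound is proved in Appendix A. Letting $\theta\to1/\gamma$ gives the limit. ∎

**Remark 3.7.** Lemma 3.1 and Theorem 3.3 use only inner products and pointwise signs, so they also hold for bounded operators on $L^2$. For example, consider minimizing $\|Cx-y\|^2+\alpha\|x\|^2$ over $x\ge0$, as in control-constrained optimal control [4]. The method converges linearly from every initial set whenever $\alpha>\frac{4-\pi}{2\pi}\|C\|^2$. By Theorem 4.4 below, this constant cannot be lowered.

## 4. Condition Numbers above the Threshold

In this section, we show that Algorithm 1 can simulate arbitrary space-bounded computations as soon as $\sigma>\pi/4$. We first show that it suffices to do so with a nonsymmetric matrix and a convenient initial set.

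### 4.1. Problem Formulation

> **Problem 2.** Fix $\kappa$ and a rule for ties, say that tied indices become free. Given a rational instance of (1.1) with $\operatorname{cond}(Q)\le\kappa$, decide whether Algorithm 1 stops when started from $B_0=\emptyset$.

We use the standard correspondence between Problem 1 and (1.2). Let $\rho\in(0,1)$ satisfy

$$\sigma=\frac{2\rho}{1+\rho^2},\qquad\text{so that}\qquad\tau=\frac{1-\rho^2}{1+\rho^2},\qquad\frac{1+\sigma}{1-\sigma}=\Big(\frac{1+\rho}{1-\rho}\Big)^2.\tag{4.1}$$

Put $T:=(\tau\mathrm I-Q)(\tau\mathrm I+Q)^{-1}$ and $c:=-(\mathrm I+T)b$. Then $Q=\tau(\mathrm I+T)^{-1}(\mathrm I-T)$, and

$$\lambda=Qx+b\iff u-v=T(u+v)+c.\tag{4.2}$$

Inequality (3.2) is equivalent to $\|\Delta u-\Delta v\|\le\rho\|\Delta u+\Delta v\|$. Thus $Q\mapsto T$ is a bijection from the matrices with $\|Q-\mathrm I\|\le\sigma$ onto those with $\|T\|\le\rho$.

**Lemma 4.1.** *For every instance of Problem 1, there is an instance $(\tilde Q,\tilde b)$ of (1.1) in dimension $2d$, with $\operatorname{cond}(\tilde Q)\le(1+\sigma)/(1-\sigma)$, that has the following properties. Its solution is $(u^*,v^*)$. Every tie-free run on the original instance gives a tie-free run of the same length with iterates $\tilde x^k=(u^k,v^k)$. If $Q$, $b$, and $\rho$ are rational, the new instance is computable in polynomial time.*

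*Proof.* The symmetric matrix

$$\tilde T:=\frac12\begin{bmatrix}T+T^\top&T-T^\top\\T^\top-T&-T-T^\top\end{bmatrix}$$

maps $(y,y)$ to $(Ty,-Ty)$ and $(y,-y)$ to $(T^\top y,T^\top y)$. Hence $\|\tilde T\|=\|T\|\le\rho$. Define

$$\tilde Q:=(\mathrm I+\tilde T)^{-1}(\mathrm I-\tilde T),\qquad\tilde b:=-(\mathrm I+\tilde T)^{-1}(c,-c).$$

The matrix $\tilde Q$ is symmetric, with eigenvalues between $\frac{1-\rho}{1+\rho}$ and $\frac{1+\rho}{1-\rho}$. By (4.1), its condition number is as claimed.

The equation $\tilde\lambda=\tilde Q\tilde x+\tilde b$ is equivalent to $\tilde x-\tilde\lambda=\tilde T(\tilde x+\tilde\lambda)+(c,-c)$. By (4.2), it holds for $\tilde x=(u,v)$ and $\tilde\lambda=(v,u)$ whenever $\lambda=Qx+b$. This identifies the solution. It also shows that $\tilde x^k=(u^k,v^k)$ is the iterate for the active set $B_k\cup\{d+i\mid i\in F_k\}$.

Finally, $\tilde x^k-\tilde\lambda^k=(u^k-v^k,v^k-u^k)$ has no zero entry. The updates of the two runs therefore correspond, and their stopping tests coincide. ∎

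**Lemma 4.2.** *Fix $\kappa'<\kappa$. Consider a tie-free run on an instance of (1.1) with $\operatorname{cond}(Q)\le\kappa'$. There is an instance in dimension $d+1$, with condition number at most $\kappa$, whose run from the empty active set is tie-free and reproduces the given run after one update. For rational data, it is computable in polynomial time from $Q$, $b$, and $B_0$.*

*Proof.* Let $s_i:=-1$ for $i\in B_0$ and $s_i:=1$ otherwise. With a new variable $t\ge0$ and parameters $\eta,\Lambda>0$, take the objective

$$\tfrac12(x+\eta ts)^\top Q(x+\eta ts)+b^\top(x+\eta ts)+\tfrac12Q_{11}t^2+\Lambda t .$$

Its Hessian differs from $\operatorname{diag}(Q,Q_{11})$ by at most $(\eta\sqrt d+\eta^2d)\|Q\|$ in norm. Its condition number is therefore at most $\kappa$ for $\eta=\eta_0/d$, where the rational $\eta_0>0$ depends only on $\kappa'$ and $\kappa$.

The unconstrained minimizer is $t=-\Lambda/Q_{11}$, $x=-Q^{-1}b+\eta\Lambda s/Q_{11}$. For large $\Lambda$, the first update therefore produces $B_0\cup\{d+1\}$.

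While $t$ is active, the other variables obey the original equations, and the multiplier of $t$ is $\Lambda+\eta s^\top\lambda$. For large $\Lambda$, this is positive for all $2^d$ active sets of the original instance, so $t$ stays active. Cramer's rule provides a sufficient $\Lambda$ with polynomially many bits. ∎

An instance can also be padded to any larger dimension without changing its condition number or its run. It suffices to add uncoupled, initially free variables with $Q_{ii}=Q_{11}$ and $b_i=-1$.

### 4.2. Simulating Threshold Networks

A *threshold network* is a matrix $W\in\mathbb Q^{n\times n}$ in which no subset of the entries of a row sums to $1$. It acts on sets $S\subseteq[n]$ by

$$\Phi(S):=\Big\{p\in[n]\ \Big|\ \sum_{q\in S}W_{pq}>1\Big\}.$$

We represent each $p\in[n]$ by a chain of variables. When $\sigma>\pi/4$, a wrong guess can travel along a chain while growing geometrically. An exponentially weak coupling from the ends of the chains to their beginnings then suffices to apply $\Phi$.

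**Lemma 4.3.** *Let $\pi/4<\sigma<1$, and let $W$ be a threshold network with $\|W\|\le w$. There are an integer $M$, depending only on $\sigma$ and $w$, and a rational instance of Problem 1 indexed by $[M]\times[n]$, with the following property. For every nonempty $S\subseteq[n]$, Algorithm 1 changes the free set, without ties, by*

$$\{k\}\times S\ \mapsto\ \{k+1\}\times S\quad(k<M),\qquad\{M\}\times S\ \mapsto\ \{1\}\times\Phi(S).$$

*It stops at the empty free set. For fixed $\sigma$ and $w$, the instance is computable in polynomial time.*

*Proof.* Choose rational numbers $a$ and $\beta$ with

$$\frac12<a<\frac{2\sigma}\pi,\qquad1<\beta<\frac a{1-a}.$$

Since $a<2/\pi<3/4$, we have $a/(1-a)<3$. For $M\ge2$, define $C\in\mathbb Q^{M\times M}$ by

$$C_{jk}:=\frac a{2(j-k)-1}\quad\text{for }(j,k)\ne(1,M),\qquad C_{1M}:=0 .$$

Let $E_{1M}$ be the $M\times M$ matrix whose only nonzero entry is a $1$ in position $(1,M)$. Put

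$$Q:=\mathrm I+C\otimes\mathrm I_n+(1-a)\beta^{1-M}E_{1M}\otimes W,\qquad b_{(j,p)}:=\beta^j .$$

Lemma 2.1 with $\theta=1$ gives

$$\|Q-\mathrm I\|\le\frac{\pi a}2+\frac a{2M-1}+\beta^{1-M}w .$$

Since $\pi a/2<\sigma$, we can fix $M$ so that the right-hand side is at most $\sigma$.

Let the free set be $\{k\}\times S$. The corresponding principal submatrix of $Q$ is $(1-a)\mathrm I$. Thus every free variable equals $-\beta^k/(1-a)<0$ and becomes active. For $p\notin S$, we have $\lambda_{(k,p)}=\beta^k>0$.

For $j\ne k$ with $(j,k)\ne(1,M)$, we have $\lambda_{(j,p)}=\beta^j>0$ if $p\notin S$, and

$$\lambda_{(j,p)}=\beta^j-\frac a{1-a}\cdot\frac{\beta^k}{2(j-k)-1}\qquad\text{if }p\in S .$$

This value is positive for $j<k$. It is negative for $j=k+1$, because $\beta<a/(1-a)$. It is positive for $j\ge k+2$, because $a/(1-a)<3$ and $\beta>1$.

In the remaining case $(j,k)=(1,M)$,

$$\lambda_{(1,p)}=\beta\Big(1-\sum_{q\in S}W_{pq}\Big).$$

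This is nonzero, and it is negative exactly when $p\in\Phi(S)$. The stated updates follow. The empty free set gives $x=0$ and $\lambda=b>0$, so the algorithm stops there. ∎

### 4.3. Cycling and Computational Complexity

**Theorem 4.4.** *Fix $\kappa>\kappa_*$. Consider Algorithm 1, started from $B_0=\emptyset$, on rational instances of (1.1) with $\operatorname{cond}(Q)\le\kappa$.*

1. *In every sufficiently large dimension, it cycles on some instance.*
2. *There is $c_\kappa>0$ such that, in every sufficiently large dimension $d$, some instance has a terminating run with at least $2^{c_\kappa d}$ updates.*
3. *Problem 2 is PSPACE-complete.*

*Proof.* Choose a rational $\rho$ such that $\sigma$ in (4.1) satisfies $\kappa_*<(1+\sigma)/(1-\sigma)<\kappa$. Take a threshold network of bounded norm and a set $S\subseteq[n]$. Apply Lemma 4.3 with initial free set $\{1\}\times S$, and then apply Lemmas 4.1 and 4.2.

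This produces, in polynomial time, an admissible instance of dimension $2Mn+1=O(n)$. Its run stops if and only if $\Phi^t(S)=\emptyset$ for some $t$. For the least such $t$, the run has $Mt+1$ updates.

Part 1 follows from $n=1$, $W=[2]$, and $S=\{1\}$, together with padding.

For the other parts, we use a standard encoding of a Turing machine. Fix a deterministic one-tape machine that never leaves the $m\ge3$ cells holding its input and two end markers. A configuration is a word $y\in\Gamma^m$ over a fixed alphabet, in which one letter also records the head and the state. A step replaces each $y_i$ by $\phi(y_{i-1},y_i,y_{i+1})$ for a fixed map $\phi$. Indices can be read modulo $m$, since the head never crosses the ends.

The network has a *letter node* $(i,\alpha)$ for each $i\in[m]$ and $\alpha\in\Gamma$. It has a *triple node* $(i,\alpha_1,\alpha_2,\alpha_3)$ for each $i$ and each triple of letters containing no halting state. The row of $W$ for this triple node has the entry $2/5$ in the columns $(i-1,\alpha_1)$, $(i,\alpha_2)$, and $(i+1,\alpha_3)$. Its column has the entry $2$ in the row $(i,\phi(\alpha_1,\alpha_2,\alpha_3))$. All other entries vanish.

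No subset of a row sums to $1$. There are $O(m)$ nodes, and the row and column sums are bounded independently of $m$. Hence $\|W\|$ is bounded.

Let $S(y):=\{(i,y_i)\mid i\in[m]\}$. If $y$ is not halting and $y'$ is its successor, then $\Phi^2(S(y))=S(y')$. If $y$ is halting, then $\Phi^2(S(y))$ has no letter at the position of the head. Whenever a position has no letter, neither it nor its neighbors has one after two more applications of $\Phi$. Therefore the orbit of $S(y)$ reaches $\emptyset$ if and only if the machine halts, and it takes at least as many steps as the machine.

A binary counter halts after at least $2^{m-2}$ steps. With padding, this proves part 2.

Deciding the truth of a quantified Boolean formula is PSPACE-complete [20] and can be done in linear space. A machine that does so, and loops on false formulas, proves hardness in part 3. For membership in PSPACE, simulate $2^d$ updates. A run that has not stopped by then has repeated an active set. ∎

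### 4.4. Comparison

In the generalized Newton method for (1.2), let a zero entry receive either of the signs $\pm1$. Define

$$\rho_*:=\frac{4-\sqrt{16-\pi^2}}\pi=0.4851\ldots.$$

**Corollary 4.5.** *Fix $\rho\in(0,1)$, and consider all equations (1.2) with $\|T\|\le\rho$ and all starting points. The generalized Newton method finds the solution within $O(d)$ steps if $\rho<\rho_*$, and within $O(d^3)$ steps if $\rho=\rho_*$. If $\rho>\rho_*$, it can cycle, and it can take $2^{\Omega(d)}$ steps to find the solution.*

*Proof.* Let $S_k$ be diagonal, with entries $-1$ on $B_k$ and $1$ on $F_k$. For $z^k:=u^k-v^k$, we have $S_kz^k=u^k+v^k$. Thus (4.2) reads $z^k=TS_kz^k+c$, and Step 3 says that $S_{k+1}$ holds the signs of $z^k$. This is the generalized Newton iteration.

If Algorithm 1 stops at iterate $k$, then $z^k$ solves (1.2). Conversely, if $z^k$ solves (1.2), the algorithm stops at most one update later. By (4.1), $\rho=\rho_*$ corresponds to $\sigma=\pi/4$. Now apply Theorem 3.5, and Lemma 4.3 with the networks from the proof of Theorem 4.4. ∎

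Table 1 compares these results with earlier ones.

**Table 1.** *Worst-case behavior under a bound $\rho$ on the norm of $T$ or a bound $\kappa$ on the condition number of $Q$.*

| Result | Equation (1.2) | Problem (1.1) | Conclusion |
|---|---|---|---|
| [15] | $\rho<1/4$ | $\kappa<25/9$ | convergence |
| [1] | | $\kappa<3$ | convergence |
| [2, 10] | $\rho<1/3$ | $\kappa<4$ | convergence |
| [10] | $\rho>1/2$ | | cycling |
| This paper | $0<\rho<\rho_*$ | $1<\kappa<\kappa_*$ | $\Theta(d)$ updates |
| This paper | $\rho=\rho_*$ | $\kappa=\kappa_*$ | $O(d^3)$ updates |
| This paper | $\rho>\rho_*$ | $\kappa>\kappa_*$ | cycling and exponentially long runs |

## 5. Undirected Graph Laplacians

We return to the problem of [18]. Let $(V,E)$ be a simple undirected graph with degrees $d_i$. Let $L(x)$ be its Laplacian for the edge weights $x\in\mathbb R^E$.

> **Problem 3.** Given $(V,E)$ and $A\in\mathbb R^{V\times V}$, minimize $\|A-L(x)\|_{\mathrm F}^2$ subject to $x\ge0$.

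Let $U\in\{0,1\}^{V\times E}$ be the unsigned incidence matrix. Then $\|L(x)\|_{\mathrm F}^2=2\|x\|^2+\|Ux\|^2$. Hence Problem 3 has the form (1.1) with $Q=4\mathrm I+2U^\top U$.

**Corollary 5.1.** *Suppose that $d_i+d_j\le14$ for every edge $\{i,j\}$, as holds when the maximum degree is at most seven. Then Algorithm 1 solves Problem 3 within $O(|E|)$ updates, for every $A$ and every initial set.*

*Proof.* The matrix $U^\top U$ is positive semidefinite and nonnegative, and its row $\{i,j\}$ sums to $d_i+d_j$. The eigenvalues of $Q$ therefore lie in $[4,32]$. Thus $\operatorname{cond}(Q)\le8<\kappa_*$, and Theorem 3.5 applies. ∎

Some restriction on the graph is necessary.

**Proposition 5.2.** *There are an instance of Problem 3 and an initial set for which Algorithm 1 cycles.*

*Proof.* Let $A$ be symmetric. Put $y_i:=A_{ii}-(Ux)_i$, and put $t_e:=y_i+y_j-2A_{ij}$ for $e=\{i,j\}$. Then $\lambda_e=4x_e-2t_e$. For a free set $F$, Step 1 gives $x_e=t_e/2$ on $F$, so $y$ is the unique minimizer of

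$$\psi_F(y):=\sum_{i\in V}\Big(\frac12y_i^2-A_{ii}y_i\Big)+\frac14\sum_{e\in F}t_e^2 .$$

The sign of $x_e-\lambda_e$ is that of $t_e$. If no $t_e$ vanishes, the next free set is $\{e\mid t_e>0\}$.

We first construct a weighted model of this iteration. It has eight unknowns $p_j,q_j,\bar p_j,\bar q_j$, where $j=1,2$, and six affine forms

$$\alpha_j:=p_j,\qquad\beta_j:=q_j+\bar p_j,\qquad\delta_j:=p_j+\bar q_{3-j}-22 .$$

For a set $F$ of these forms, minimize

$$\sum_{j=1}^2\Big[\frac12q_j^2-4q_j-p_j+\frac\varepsilon2(p_j^2+\bar p_j^2+\bar q_j^2)+\frac G2(p_j+\bar p_j)^2+\frac G2(q_j+\bar q_j)^2\Big]+\frac12\sum_{t\in F}t^2.\tag{5.1}$$

Let first $G\to\infty$, which forces $\bar p_j=-p_j$ and $\bar q_j=-q_j$, and then let $\varepsilon\to0$. The stationarity equations give the following limits.

| $F$ | $(p_1,q_1,p_2,q_2)$ | $(\alpha_1,\beta_1,\delta_1)$ | $(\alpha_2,\beta_2,\delta_2)$ |
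|---|---|---|---|
| $\{\alpha_2\}$ | $(+\infty,4,1,4)$ | $(+\infty,-\infty,+\infty)$ | $(1,3,-25)$ |
| $\{\alpha_1,\delta_1,\alpha_2,\beta_2\}$ | $(10,4,-1,-3)$ | $(10,-6,-9)$ | $(-1,-2,-27)$ |

Selecting the positive forms maps the first set to the second, and the second to $\{\alpha_1\}$. By the symmetry between $j=1$ and $j=2$, this gives a cycle of length four. Fix integers $1/\varepsilon$ and $G$ for which these signs hold and for which $|p_j+\bar p_j|<1$ and $|q_j+\bar q_j|<1$ along the cycle.

Write $(p_j+\bar p_j)^2$ as $(p_j+\bar p_j+1)^2$ plus an affine function, and do the same for $q_j$. The four new forms are positive along the cycle, and we add them to each $F$. Also write $\frac12\alpha_j^2=\frac18(p_j+p_j)^2$. Denote the unknowns by $y_a$. Up to a constant, (5.1) becomes

$$\sum_a\Big(\frac12m_ay_a^2-c_ay_a\Big)+\frac14\sum_{\{a,a'\}\in F}w_{aa'}(y_a+y_{a'}+c_{aa'})^2.\tag{5.2}$$

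The ten forms correspond to distinct pairs $\{a,a'\}$. We have $m_a\in\{\varepsilon,1\}$, and $w_{aa'}\in\{2,2G\}$ for $a\ne a'$. The two pairs with $a=a'$ have $m_a=\varepsilon$ and $w_{aa}=1/2$.

For a sufficiently divisible integer $\nu$, replace each unknown $a$ by a class of $\nu m_a$ nodes. For each of the pairs with $a\ne a'$, join the two classes by a disjoint union of complete bipartite graphs, with degrees $w_{aa'}/m_a$ and $w_{aa'}/m_{a'}$ on the two sides. For the two pairs with $a=a'$, divide the class into cliques of size $1+1/\varepsilon$. The graph is simple, and each pair receives $\nu w_{aa'}$ edges. Set $A_{ii}:=c_a/m_a$ on class $a$ and $A_{ij}:=-c_{aa'}/2$ on these edges. Set all other entries to zero.

Identify a set of forms with the corresponding set of edges. If $y$ is constant on the classes, then $\psi_F(y)$ is $\nu$ times (5.2). By regularity, $\nabla\psi_F(y)$ is also constant on the classes. The minimizer of (5.2) therefore gives the minimizer of $\psi_F$, and Algorithm 1 follows the cycle. ∎

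## 6. Concluding Remarks

For the primal-dual active set method, guaranteed termination and polynomial complexity end at the same condition number, $(4+\pi)/(4-\pi)$. Below it, a linear bound of the kind proved in [18] holds with no assumption on the sign pattern of $Q$. Above it, the trivial bound $2^d$ on terminating runs is optimal up to a constant in the exponent.

These are worst-case statements about classes of matrices. Particular ill-conditioned families, such as M-matrices and the matrix of [18], behave well for other reasons.

Three questions remain open. At $\kappa_*$ itself, we have only placed the worst-case number of updates between the orders $d$ and $d^3$. Our proof does not cover two-sided bounds, where violations of both signs occur. Finally, the smallest maximum degree for which the method can cycle on Problem 3 is finite and at least eight, but we have not determined it.

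## Appendix A. Worst-Case Instances up to the Threshold

Let $0<\sigma\le\pi/4$, let $\gamma$ be given by (3.10), and use the coefficients $K_l$ and $H_l$ for $\theta=1/\gamma$. For $n\ge1$ and $\beta>0$, define

$$Q:=\mathrm I+\sigma[H_{j-k}]_{j,k=1}^n,\qquad b_j:=\beta^j .$$

By Lemma 2.1, this is an instance of Problem 1. Its solution is $x^*=0$, $\lambda^*=b$.

**Proposition A.1.** *If $\beta<\gamma$ is sufficiently close to $\gamma$, the run from $F_0=\{1\}$ is tie-free, and its free sets are $\{1\},\{2\},\dots,\{n\},\emptyset$.*

*Proof.* Let $q:=1+\sigma H_0>0$ and $a_l:=\sigma\theta^lH_l/q$. Lemma 2.1 gives $a_l<0$ for $l<0$ and $a_l<a_1$ for $l\ge2$. Since $\theta H_1=H_0+K_0$ and $\sigma K_0=1$, we have $a_1=1$.

For the free set $\{k\}$, Step 1 gives $x_k=-\beta^k/q<0$ and

$$\lambda_{k+l}=\beta^{k+l}\big(1-a_l(\gamma/\beta)^l\big)\qquad(l\ne0,\ k+l\in[n]).$$

This value is positive for $l<0$ and negative for $l=1$. For the finitely many $l$ with $2\le l<n$, it is positive once $\beta$ is close enough to $\gamma$. ∎

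This run has $n$ updates. Lemma 4.1 turns it into a run of the same length on an instance of (1.1) in dimension $2n$, with condition number at most $(1+\sigma)/(1-\sigma)$. Taking $n=\lfloor d/2\rfloor$ and padding proves the last assertion of Theorem 3.5.

For $k<n$, we have $\mu_k=\beta^{k+1}$. Lemma 4.1 and (3.4) give

$$\frac{\|\tilde x^k-\tilde x^*\|}{\|\tilde x^0-\tilde x^*\|}=\frac{e_k}{e_0}\ge\frac{\tau\mu_k}{2\mu_0}=\frac\tau2\,\beta^k .$$

Letting $\beta\to\gamma$ proves the lower bound in Theorem 3.6.
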